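# Chaotic hedging without exponential integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neufeld and Schmocker proved that the iterated Stratonovich integrals of an exponentially integrable continuous semimartingale span a dense subspace of $L^p$. We ask for which local volatility models this survives without exponential moments. For one nonnegative asset with Lipschitz drift and positive volatility on $(0,\infty)$, we prove density for every CEV exponent $\beta\in[1/2,1)$. We also prove it for every smooth local variance whose $k$-th derivative is $O(x^{2\beta-k})$ for all $k$ and some $\beta<1$. The marginals of these models can be moment-indeterminate.

For smooth local variances of at most quadratic growth with a Puiseux expansion at infinity, we obtain a complete classification. Density fails precisely when the local variance agrees, at high price levels, with that of a polynomial function of a diffusion with quadratic variance. On $\mathbb R^d$, the above derivative bounds imply density if the coefficients are Lipschitz and the covariance is positive definite, real analytic and not algebraic. In all cases of density, polynomial strategies approximately solve the $L^p$-hedging problem. The main tool is that suitably weighted squared Wronskians are limits of power variations.

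## 1. Introduction

We study the approximation and hedging of financial derivatives by polynomials in the path of a price process $X=(X_t)_{t\in[0,T]}$. Neufeld and Schmocker [14] showed that finite sums of iterated Stratonovich integrals of $X$ with deterministic integrands are dense in $L^p(\Omega,\mathcal F_T,\mathbb P)$, and deduced an approximate solution of the $L^p$-hedging problem. Like Jamshidian [12], they assume exponential moments, namely $\mathbb E[e^{\varepsilon\|X_t\|}]<\infty$.

For a local volatility model $dX_t=b(X_t)dt+\sigma(X_t)dB_t$, this assumption is restrictive. In the driftless CEV model $\sigma(x)=\kappa x^\beta$ it fails for every $\beta\in(1/2,1]$. For $\beta>3/4$, polynomials in $X_T$ cannot even approximate all European payoffs. It is therefore natural to ask: *which volatility functions admit a chaos expansion?*

Known results on signatures do not answer this question. Ceylan and Prömel [4] prove $L^p$-density under an exponential moment condition on a rough path norm. Chevyrev et al. [5] weaken this to an infinite radius of convergence of the expected signature. Both conditions force $X_T$ to have exponential moments. One can avoid such conditions by changing the features, for example by using the robust signature [2] or by first normalizing the volatility [8]. Here we keep the polynomial features of [14].

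We show that the answer is not decided by the tails of $X$. Since the price is observed in continuous time, limits of polynomials include the spot variance and many other non-polynomial functions of $X_t$. Within the classes that we treat, these functions restore density except in one explicit algebraic family. This family contains the Black–Scholes model, but arbitrarily small perturbations of that model lie outside it.

Several ideas in the proofs come from elsewhere. Laws of large numbers for power variations are classical [11]. Comparing the size of a determinant with its order of vanishing is the principle of the determinant method [3]. Putinar and Scheiderer [16] related moment determinacy on a real algebraic curve to the geometry of the curve. Our CEV argument uses the mechanism of Fuchs' Müntz-type theorem [7].

The negative half of the classification is an argument of Krein type. It follows the indeterminacy results of Heyde [9] for the lognormal law and of Hörfelt [10] for integrated geometric Brownian motion, and is related to a question on joint moments in [6]. The main contributions of this paper are the positive results, in particular that no other obstruction occurs in the Puiseux class.

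### 1.1. Overview of the main results

Let $a=\sigma^2$ be the local variance of one nonnegative asset (Assumption 2.1). Our first result, Theorem 4.1, gives the chaos expansion for all $p\in[1,\infty)$ if $a$ is smooth and

$$a^{(k)}(x)=O(x^{2\beta-k})\quad\text{for all }k\in\mathbb N_0\text{ and some }\beta<1. \tag{1.1}$$

It also covers the CEV models with $\beta\in[1/2,1)$.

Our second result, Theorem 4.2, allows $\sigma$ to grow linearly, provided that $a$ is smooth and has a Puiseux expansion at infinity. The chaos expansion then fails if and only if there are a polynomial $Q$ with $Q(z)\to\infty$ as $z\to\infty$ and a polynomial $r$ of degree two such that

$$a(Q(z))=Q'(z)^2\,r(z)\quad\text{for all large }z. \tag{1.2}$$

This criterion does not involve $p$, $T$, $X_0$ or the drift. Theorem 4.3 treats several assets with an analytic, non-algebraic covariance of subquadratic growth, and Theorem 4.5 gives the consequences for hedging.

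The positive results rest on the following fact (Corollary 3.3). If $f_1,\dots,f_m$ are smooth with derivatives of polynomial growth, and each $f_i(X_t)$ is a limit of path polynomials, then so is

$$\operatorname{Wr}(f_1,\dots,f_m)(X_t)^2\;a(X_t)^{m(m-1)/2}. \tag{1.3}$$

Under (1.1), this produces a nontrivial function that vanishes at infinity, unless $a$ is algebraic near infinity. One such function suffices for density. In the algebraic case, failure of density forces the associated curve to have genus zero and a single point at infinity. A second use of (1.3) then leads to (1.2).

We do not treat linearly growing volatilities without a Puiseux expansion, nor general algebraic covariances in dimension $d\ge2$.

### 1.2. Outline

Section 2 introduces the models, and Section 3 describes operations that preserve the closure of the chaos. Section 4 states the main results, which Section 5 illustrates. The proofs are collected in Section 6.

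### 1.3. Notation

We abbreviate $L^p:=L^p(\Omega,\mathcal F_T,\mathbb P)$, where $\mathcal F_T$ is the completion of $\sigma(X_t:t\le T)$. The Wronskian is $\operatorname{Wr}(f_1,\dots,f_m):=\det(f_i^{(j-1)})_{i,j\le m}$. For $q\in\mathbb N$, we write $\mathbb R((x^{-1/q}))$ for the field of formal series $\sum_{j\le j_0}c_jx^{j/q}$. The degree of a nonzero series is its largest exponent. Estimates $O(\cdot)$ in $x$ refer to $\|x\|\to\infty$, and the constant $C$ may change from line to line.

## 2. Local volatility models

Fix $T>0$, and let $E=[0,\infty)$ (with $d=1$) or $E=\mathbb R^d$. Throughout, $X$ is an $E$-valued solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0\in E, \tag{2.1}$$

where $B$ is a $d$-dimensional Brownian motion, $b$ is Lipschitz, and $\sigma$ is continuous and of at most linear growth. We put $a:=\sigma\sigma^\top$. Standard estimates give, for all $p\in[1,\infty)$,

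$$\sup_{t\le T}\|X_t\|\in L^p,\qquad \|X_t-X_s\|_{L^p}\le C_p|t-s|^{1/2}. \tag{2.2}$$

Thus exponential integrability is the only part of [14, Assumption 2.1] that can fail.

**Assumption 2.1** (One asset). We have $E=[0,\infty)$, $x_0>0$, $b(0)\ge0$ and $\sigma=\sqrt a$, where $a\in C^1([0,\infty))$, $a(0)=0$ and $a>0$ on $(0,\infty)$.

Under this assumption, (2.1) has a pathwise unique strong solution from every point of $E$ by the Yamada–Watanabe theorem [17, Chapter IX].

**Definition 2.2.**

(i) We call $a$ *subcritical* if it is smooth on $E$ and there is $\beta\in[0,1)$ with $\partial^\alpha a(x)=O(\|x\|^{2\beta-|\alpha|})$ for every multi-index $\alpha$.

(ii) For $q\in\mathbb N$, let $\mathcal S_q$ consist of all $f\in C^\infty([0,\infty))$ for which there is $\hat f=\sum_j c_jx^{j/q}\in\mathbb R((x^{-1/q}))$ such that
$$\frac{d^k}{dx^k}\Big(f(x)-\sum_{j>-N}c_jx^{j/q}\Big)=O(x^{-N/q-k})\quad\text{for all }k,N\in\mathbb N_0 .$$
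We say that $f$ has a *Puiseux expansion* if $f\in\mathcal S_q$ for some $q$.

(iii) Under Assumption 2.1, we call $a$ *exceptional* if (1.2) holds for a nonconstant real polynomial $Q$ with positive leading coefficient and a real polynomial $r$ of degree exactly two.

**Remark 2.3.** The series $\hat f$ need not converge. By the Newton–Puiseux theorem, every smooth function that is algebraic for large $x$ has a Puiseux expansion. The class $\mathcal S_q$ is an algebra and is stable under differentiation. It contains the primitives of $f\in\mathcal S_q$ if $\hat f$ has no term $x^{-1}$.

By Itô's formula, (1.2) says that $a$ agrees at high levels with the local variance of $Q(\xi)$, where $d\langle\xi\rangle_t=r(\xi_t)dt$. It implies that $a(x)/x^2$ has a positive limit.

## 3. The closure of the chaos

For a càglàd function $g:[0,T]\to\mathbb R^d$, let $W(g)_t:=\int_0^tg(s)^\top dX_s$. Following [14], iterated Stratonovich integrals are defined by $J_0^\circ:=1$ and
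$$J_n^\circ(g_1\otimes\dots\otimes g_n)_t:=\int_0^tJ^\circ_{n-1}(g_1\otimes\dots\otimes g_{n-1})_s\circ dW(g_n)_s .$$
The *chaos* of $X$ is
$$\mathcal C(X):=\operatorname{span}\Big\{J_n^\circ(g^{\otimes n})_T=\tfrac1{n!}W(g)_T^n:\ n\in\mathbb N_0,\ g\text{ càglàd}\Big\}.$$
A *polynomial strategy* is a finite sum of processes $t\mapsto W(g)_t^n\,\tilde g(t)$, with $n\in\mathbb N_0$ and $g,\tilde g$ càglàd. These are the strategies of [14, Theorem 4.4].

Let $\operatorname{Pol}(X)$ be the unital algebra generated by the variables $X^i_t$, $t\le T$. Let $\mathcal H$ be the set of random variables that lie in the $L^p$-closure of $\operatorname{Pol}(X)$ for every $p<\infty$.

**Lemma 3.1.** *The space $\mathcal H$ is an algebra. It contains every $J_n^\circ(g_1\otimes\dots\otimes g_n)_T$ and the gains $\int_0^T\vartheta_t^\top dX_t$ of every polynomial strategy. For each $p\in[1,\infty)$, the spaces $\mathcal C(X)$, $\operatorname{Pol}(X)$ and the span of the Stratonovich signature of $(t,X_t)_{t\le T}$ have the same closure in $L^p$.*

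Our results therefore apply equally to the time-extended signature of the price.

Let $\mathcal A$ be the algebra of continuous functions $f:E\to\mathbb R$ of polynomial growth such that $f(X_t)\in\mathcal H$ for all $t\le T$. Let $\mathcal A^\infty$ be the subalgebra of those $f$ that are smooth on $E$ with all derivatives of polynomial growth.

**Proposition 3.2** (Power variations). *Let $F:E^m\to\mathbb R$ be a finite sum of products $f_1(x_1)\cdots f_m(x_m)$ with $f_j\in\mathcal A^\infty$. Suppose that all derivatives of $F$ of order less than $M$ vanish on the diagonal. Let $F_M(x;u_1,\dots,u_m)$ be the homogeneous term of degree $M$ in the Taylor expansion of $F$ at $(x,\dots,x)$, and let $\bar B$ be a $d$-dimensional Brownian motion. Then the function*
$$\Phi(x):=\mathbb E\big[F_M\big(x;\sigma(x)\bar B_1,\dots,\sigma(x)\bar B_m\big)\big]$$
*belongs to $\mathcal A$.*

**Corollary 3.3.**

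*(i) Every entry of $a$ belongs to $\mathcal A$.*

*(ii) If $d=1$ and $f_1,\dots,f_m\in\mathcal A^\infty$, then $\operatorname{Wr}(f_1,\dots,f_m)^2\,a^{m(m-1)/2}\in\mathcal A$.*

*(iii) If $d=1$, then $\mathcal A^\infty$ contains the primitives of its elements.*

An *annihilating measure* is a signed measure $\nu=\mathbb E[Z\mathbf 1_{\{X_t\in\cdot\}}]$, with $t\in(0,T]$ and $Z\in L^{p'}$ for some $p'>1$, such that $\int f\,d\nu=0$ for all $f\in\mathcal A$. We call $\mathcal A$ *total* if every annihilating measure is zero.

**Lemma 3.4.**

*(i) If $\mathcal A$ is total, then $\mathcal C(X)$ is dense in $L^p$ for all $p\in[1,\infty)$.*

*(ii) If $w\in\mathcal A$ tends to zero at infinity, then every annihilating measure is concentrated on $\{w=0\}$.*

*(iii) If $E=[0,\infty)$ and some $w\in\mathcal A^\infty$ with unbounded support tends to zero at infinity, then $\mathcal A$ is total.*

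## 4. Chaos expansion and $L^p$-hedging

### 4.1. Chaos expansion

We begin with volatilities of sublinear growth.

**Theorem 4.1** (Sublinear volatility). *Let Assumption 2.1 hold. Suppose that $a$ is subcritical, or that $a(x)=\kappa^2x^{2\beta}$ with $\kappa>0$ and $\beta\in[1/2,1)$. Then $\mathcal C(X)$ is dense in $L^p$ for every $p\in[1,\infty)$.*

Once linear growth is allowed, there are exceptions. The next theorem identifies all of them within the Puiseux class.

**Theorem 4.2** (Classification). *Let Assumption 2.1 hold, and let $a$ have a Puiseux expansion. Then the following are equivalent:*

*(i) $\mathcal C(X)$ is dense in $L^p$ for every $p\in[1,\infty)$.*

*(ii) $\mathcal C(X)$ is dense in $L^p$ for some $p\in[1,\infty)$.*

*(iii) $a$ is not exceptional.*

*If $a$ is exceptional, then for all sufficiently large strikes $K$, neither $(K-X_T)^+$ nor $(X_T-K)^+$ lies in the $L^1$-closure of $\mathcal C(X)$.*

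The determinant argument also works for several assets.

**Theorem 4.3** (Several assets). *Let $E=\mathbb R^d$, let $\sigma$ be Lipschitz, and let $a$ be subcritical, real analytic and everywhere positive definite. Suppose that some entry $a_{kl}$ is not algebraic, i.e., no nonzero polynomial $P$ satisfies $P(x,a_{kl}(x))\equiv0$. Then $\mathcal C(X)$ is dense in $L^p$ for every $p\in[1,\infty)$.*

**Remark 4.4.** Suppose that each coordinate of a $d$-dimensional process is a one-asset model whose own chaos is dense for all $p$. Then the joint chaos is dense for all $p$, whatever the dependence between the coordinates. Indeed, by Hölder's inequality, products of bounded functionals of the single coordinates can be approximated factor by factor.

### 4.2. $L^p$-hedging

As in [14], let $\Theta^p(X)$ consist of the processes $\theta$, predictable in the augmented filtration of $X$, such that $\int_0^T|\theta^i_tb_i(X_t)|dt$ and $(\int_0^T(\theta^i_t)^2a_{ii}(X_t)dt)^{1/2}$ belong to $L^p$ for all $i$.

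**Theorem 4.5** ($L^p$-hedging). *Let $p\in[1,\infty)$.*

*(i) Assume the hypotheses of Theorem 4.1, or of Theorem 4.3, or of Theorem 4.2 with $a$ not exceptional. Then for all $G\in L^p$ and $\varepsilon>0$ there are $c_0\in\mathbb R$ and a polynomial strategy $\vartheta$ such that*
$$\Big\|G-c_0-\int_0^T\vartheta_t^\top dX_t\Big\|_{L^p}\le\varepsilon+\inf_{(c,\theta)\in\mathbb R\times\Theta^p(X)}\Big\|G-c-\int_0^T\theta_t^\top dX_t\Big\|_{L^p}. \tag{4.1}$$
*The components of the deterministic functions in $\vartheta$ can be taken to be shallow neural networks with any given continuous non-polynomial activation function.*

*(ii) Let Assumption 2.1 hold with $b=0$ and $a$ exceptional, and let $G$ be a put with sufficiently large strike. Then the infimum in (4.1) is zero, while the left-hand side is bounded away from zero over all $c_0$ and all polynomial strategies.*

## 5. Examples

**Example 5.1** (CEV). For $dX_t=\kappa X_t^\beta dB_t$ with $\beta\in[1/2,1)$, the density of $X_T$ decays like $\exp(-(c+o(1))x^{2-2\beta})$. If $\beta>3/4$, Krein's condition shows that polynomials in $X_T$ are not dense in $L^2(\sigma(X_T))$. By Theorem 4.1, polynomials in the path are dense in $L^2$. Hence some European payoffs can be approximated by polynomials only if intermediate prices are used.

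**Example 5.2** (Perturbations of Black–Scholes). A local variance $a\in\mathcal S_1$ is exceptional if and only if it equals a polynomial of degree two for large $x$.

Indeed, suppose that (1.2) holds, and put $R:=Q'^2r$ and $\rho:=\deg Q$. Then $a(x)=R(z(x))$, where $z(x)$ is a root of $Q(z)=x$ given by a convergent Laurent series in $x^{-1/\rho}$. The other roots arise by multiplying $x^{1/\rho}$ by roots of unity. The average of $R$ over all roots is a polynomial in $x$, and it retains exactly the integer powers in $\hat a$. Thus it equals $a$ for large $x$.

In particular, for $\kappa>0$, $\varepsilon>-\kappa$ and
$$\sigma(x)=x\Big(\kappa+\frac{\varepsilon}{1+x}\Big),$$
the chaos expansion holds if and only if $\varepsilon\ne0$.

**Example 5.3** (An arithmetic condition). Let $\sigma(x)=1+x-(1+x)^\theta$ with rational $\theta\in[0,1)$. Then the chaos expansion fails exactly for $\theta\in\{0,\frac12,\frac23,\frac34,\dots\}$.

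To see this, write $1-\theta=u/v$ in lowest terms. If $u=1$, then (1.2) holds with $Q=z^v-1$ and $r=(z-1)^2/v^2$. Conversely, assume (1.2) and put $y:=(1+Q)^{-u/v}$. Both $y^v$ and $(1-y)^2$ are rational functions of $z$. Every conjugate of $y$ over $\mathbb C(z)$ is therefore of the form $\omega y$ with $\omega^v=1$ and $(1-\omega y)^2=(1-y)^2$, which forces $\omega=1$. So $y$ is rational, and $1+Q=S^v$ for a polynomial $S$. Now (1.2) reads $v^2S'^2r=(S-S^{1-u})^2$, and the right-hand side has poles unless $u=1$.

**Example 5.4.** Theorem 4.3 applies to $a(x)=(1+\|x\|^2)^\beta\,\Sigma$ on $\mathbb R^d$, for every positive definite matrix $\Sigma$ and every irrational $\beta\in(0,1)$.

## 6. Proofs

### 6.1. Proof of results in Section 3

*Proof of Lemma 3.1.* By Hölder's inequality, $\mathcal H$ is an algebra. By definition, it is closed under limits that hold in every $L^p$.

Call a continuous adapted process $Y$ admissible if $Y_t\in\mathcal H$ for all $t$ and $\sup_t|Y_t|$ has all moments. For such $Y$ and a scalar càglàd function $g$, consider
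$$\int_0^\cdot Yg\,dX^i,\qquad\int_0^\cdot Yg\,d\langle X^i,X^j\rangle,\qquad\int_0^\cdot Yg\,ds .$$
Their left-point Riemann sums, formed with the increments $\Delta X^i$, $\Delta X^i\Delta X^j$ and $\Delta s$, lie in $\mathcal H$. Since $g$ is bounded and almost everywhere continuous, these sums converge in every $L^p$, by Itô's product rule, the Burkholder–Davis–Gundy (BDG) inequality and dominated convergence. So the three integrals are admissible. By induction and Itô–Stratonovich conversion, $\mathcal H$ contains all the iterated integrals, signature coordinates and gains in the statement.

Taking step functions $g$ and polarizing gives $\operatorname{Pol}(X)\subseteq\mathcal C(X)$. The span of the signature is an algebra that contains $W(g)_T$ for polynomial $g$. Step functions are bounded almost-everywhere limits of polynomials, so the $L^p$-closure of this span contains $\operatorname{Pol}(X)$. ∎

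*Proof of Proposition 3.2.* The function $\Phi$ is continuous and of polynomial growth. By continuity in time, it suffices to show that $\Phi(X_t)\in\mathcal H$ for $t<T$. Fix $p\ge2$ and $N\in\mathbb N$. For small $h>0$ and $k=0,\dots,N-1$, put $t_k:=t+kmh$ and
$$V_{h,k}:=h^{-M/2}F(X_{t_k+h},\dots,X_{t_k+mh})\in\mathcal H,\qquad \Delta_{h,k,j}:=h^{-1/2}(B_{t_k+jh}-B_{t_k}).$$
By the BDG inequality and the continuity of $\sigma$,
$$h^{-1/2}(X_{t_k+jh}-X_{t_k})-\sigma(X_t)\Delta_{h,k,j}\longrightarrow0\quad\text{as }h\to0,$$
with convergence of all moments. Expand $F$ at $(X_{t_k},\dots,X_{t_k})$, which is possible because $E$ is convex. By (2.2), the Taylor remainder contributes $O(h^{1/2})$ to $V_{h,k}$ in $L^p(\mathbb P)$. Since also $X_{t_k}\to X_t$, we obtain $V_{h,k}-\tilde V_{h,k}\to0$ in $L^p(\mathbb P)$, where
$$\tilde V_{h,k}:=F_M\big(X_t;\sigma(X_t)\Delta_{h,k,1},\dots,\sigma(X_t)\Delta_{h,k,m}\big).$$

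Given $X_t$, the variables $\tilde V_{h,k}$ are i.i.d. with mean $\Phi(X_t)$, and their law does not depend on $h$. The Marcinkiewicz–Zygmund inequality therefore yields
$$\limsup_{h\to0}\Big\|\frac1N\sum_{k<N}V_{h,k}-\Phi(X_t)\Big\|_{L^p}\le CN^{-1/2},$$
with $C$ independent of $N$. Now let $N\to\infty$. ∎

*Proof of Corollary 3.3.* For (i), apply Proposition 3.2 to $F(x_1,x_2)=(x_2-x_1)_k(x_2-x_1)_l$ with $M=2$.

For (ii), let $F:=\det(f_i(x_j))_{i,j\le m}$. In any dimension,
$$\partial_{x_1}^{\alpha_1}\cdots\partial_{x_m}^{\alpha_m}F(x,\dots,x)=\det\big(\partial^{\alpha_j}f_i(x)\big)_{i,j}, \tag{6.1}$$
and this vanishes unless the $\alpha_j$ are distinct. For $d=1$, the order of vanishing is thus at least $M:=m(m-1)/2$, and
$$F_M(x;u)=\frac{\operatorname{Wr}(f_1,\dots,f_m)(x)}{\prod_{j<m}j!}\prod_{i<j}(u_j-u_i).$$
Apply Proposition 3.2 to $F^2$ with order $2M$. The resulting $\Phi$ is a positive multiple of $\operatorname{Wr}(f_1,\dots,f_m)^2a^M$.

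For (iii), let $g'=f\in\mathcal A^\infty$ and $t_k:=kt/n$. The trapezoidal rule has a cubic local error, so (2.2) gives
$$g(X_t)-g(x_0)=\sum_{k<n}\frac{f(X_{t_k})+f(X_{t_{k+1}})}2\,(X_{t_{k+1}}-X_{t_k})+O(n^{-1/2})$$
in every $L^p$. The sum belongs to $\mathcal H$. ∎

*Proof of Lemma 3.4.* (i) Let $g$ be bounded and Borel, and let $t>0$. By totality and the Hahn–Banach theorem, $g(X_t)$ lies in the $L^p$-closure of $\{f(X_t):f\in\mathcal A\}$ for every $p\in(1,\infty)$. Hence $g(X_t)\in\mathcal H$. The algebra $\mathcal H$ then contains all products $g_1(X_{t_1})\cdots g_n(X_{t_n})$, whose span is dense in $L^p$. Lemma 3.1 gives the claim.

(ii) Let $\chi:\mathbb R\to\mathbb R$ be continuous and zero near the origin. Since $w$ is bounded, the Weierstrass theorem gives $\chi\circ w\in\mathcal A$. The measure $(\chi\circ w)\,\nu$ has compact support and annihilates all polynomials, so it is zero. Varying $\chi$ proves the claim.

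(iii) Choose an arbitrarily large $x_1$ with $w(x_1)\ne0$. Choose a smooth $\chi\ge0$ that vanishes near the origin and satisfies $\chi(w(x_1))>0$. Then $\chi\circ w\in\mathcal A^\infty$ has compact support. By Corollary 3.3(iii), $x\mapsto\int_x^\infty\chi(w(y))dy$ belongs to $\mathcal A$. This function has compact support and is positive on $[0,x_1]$. By (ii), every annihilating measure vanishes on $[0,x_1]$. ∎

### 6.2. Proof of Theorem 4.2

**Lemma 6.1.** *Let Assumption 2.1 hold, and suppose that $a(x)=O(x^{2-\gamma})$ with $\gamma\in(0,1]$. Then every annihilating measure $\nu$ satisfies $\int e^{\varepsilon x^\gamma}d|\nu|<\infty$ for some $\varepsilon>0$.*

*Proof.* For $V(t,x):=\exp(e^{-Lt}(1+x)^\gamma)$, direct differentiation gives
$$\big(\partial_t+b\,\partial_x+\tfrac12a\,\partial_x^2\big)V\le(C-L)\,e^{-Lt}(1+x)^\gamma\,V,$$
with $C$ independent of $L\ge0$. For $L\ge C$, the process $V(t,X_t)$ is therefore a nonnegative supermartingale. Hölder's inequality completes the proof. ∎

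The next proposition is the core of the classification. The facts on algebraic function fields that we use are standard and can be found in [18, Chapters 1, 3 and 4].

**Proposition 6.2.** *Let Assumption 2.1 hold, and let $a\in\mathcal S_q$. If $\mathcal A$ is not total, then $a$ is exceptional.*

*Proof.* Note that $\mathcal A\cap\mathcal S_q\subseteq\mathcal A^\infty$. Put
$$\mathcal B:=\{\hat f:f\in\mathcal A\cap\mathcal S_q\}\subseteq\mathbb R((x^{-1/q})).$$
This algebra contains $x$ and, by Corollary 3.3(i), $\hat a$. If $f\in\mathcal A\cap\mathcal S_q$ and $\hat f$ is zero or has negative degree, then $f$ tends to zero. By Lemma 3.4(iii), $f$ then vanishes for large $x$. This has two consequences:

- $\mathcal B$ has no element of negative degree.
- Every polynomial identity between elements of $\mathcal B$ holds, for large $x$, between the corresponding functions.

*Step 1: There is a single point at infinity.* The degrees of the nonzero elements of $\mathcal B$, taken modulo $1$, form a subsemigroup of the finite group $\frac1q\mathbb Z/\mathbb Z$. They therefore form a subgroup $\frac1\rho\mathbb Z/\mathbb Z$. In each of the $\rho$ classes, choose an element of least degree. These elements are linearly independent over $\mathbb R[x]$, because their degrees differ modulo $1$. They also generate $\mathcal B$: subtracting leading terms repeatedly must end at zero, as there are no negative degrees. Thus $\mathcal B$ is a free $\mathbb R[x]$-module of rank $\rho$, and its field of fractions $\mathbb K$ has degree $\rho$ over $\mathbb R(x)$.

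The valuation $-\rho\deg$ defines a place $\mathfrak p$ of $\mathbb K$ with residue field $\mathbb R$, at which $x$ has a pole of order $\rho$. The pole divisor of $x$ has degree $[\mathbb K:\mathbb R(x)]=\rho$, so $x$ has no other pole. Hence the ring $\mathcal O$ of functions regular outside $\mathfrak p$ is the integral closure of $\mathbb R[x]$ in $\mathbb K$. It is a finite $\mathbb R[x]$-module of the same rank as $\mathcal B$. Consequently, there is a nonzero $c\in\mathbb R[x]$ with
$$c\,\mathcal O\subseteq\mathcal B\subseteq\mathcal O. \tag{6.2}$$

*Step 2: The genus is zero.* Let $\omega$ be a differential of $\mathbb K$ without poles. We show that $\omega=0$.

Outside $\mathfrak p$, the differential $c\,dx$ is regular and has finitely many zeros. At each of them, $\omega$ has a primitive in the completed local ring. By the Chinese remainder theorem, some $h\in\mathcal O$ agrees with these primitives to any prescribed order. We can thus arrange that $(\omega-dh)/(c\,dx)\in\mathcal O$. By (6.2),
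$$\omega-dh=\hat f\,dx\quad\text{for some }f\in\mathcal A\cap\mathcal S_q.$$
The differential $\omega$ also has a primitive in the completion of $\mathbb K$ at $\mathfrak p$, which is a subfield of $\mathbb R((x^{-1/q}))$. So $\hat f$ is the derivative of a formal series and has no term $x^{-1}$. By Remark 2.3 and Corollary 3.3(iii), a primitive $g$ of $f$ lies in $\mathcal A\cap\mathcal S_q$. Then $\omega=d(h+\hat g)$ with $h+\hat g\in\mathbb K$. A pole of $h+\hat g$ would be a pole of $\omega$, so $h+\hat g$ is constant and $\omega=0$.

By the Riemann–Roch theorem, some $z\in\mathbb K$ has a simple pole at $\mathfrak p$ and no other pole. Then $\mathbb K=\mathbb R(z)$ and $\mathcal O=\mathbb R[z]$. We choose the sign of $z$ so that its leading coefficient is positive. Thus
$$x=Q(z),\qquad\hat a=R(z)$$
for real polynomials $Q$ and $R$. Here $Q$ has degree $\rho$ and a positive leading coefficient, and $\deg R\le2\rho$ because $a=O(x^2)$.

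By (6.2), there are $g_j\in\mathcal A\cap\mathcal S_q$ with $\hat g_j=cz^j$ for all $j\in\mathbb N_0$. Put $\zeta:=g_1/c$ for large $x$. Then $\zeta$ is asymptotic to a positive multiple of $x^{1/\rho}$. Clearing powers of $c$ shows that, for each fixed $j$ and all large $x$,
$$g_j=c\,\zeta^j,\qquad x=Q(\zeta),\qquad a=R(\zeta). \tag{6.3}$$

*Step 3: The rational function $r:=R/Q'^2$ is a polynomial.* Let $M:=m(m-1)/2$. By (6.3), for large $x$,
$$\operatorname{Wr}(g_0,\dots,g_{m-1})=c^m(\zeta')^M\prod_{j<m}j!,\qquad\zeta'=1/Q'(\zeta).$$
Corollary 3.3(ii) now gives
$$c(Q(z))^{2m}\,r(z)^{m(m-1)/2}\in\mathcal B\subseteq\mathbb R[z]\quad\text{for every }m.$$
The first exponent is linear in $m$ and the second is quadratic, so $r$ has no pole in $\mathbb C$. Thus $r$ is a polynomial of degree at most two, and (6.3) gives (1.2).

*Step 4: The degree of $r$ is two.* Suppose that $\deg r\le1$, so that $a=O(x^{2-1/\rho})$. Let $\nu$ be an annihilating measure. We show that $\nu=0$, which contradicts the hypothesis.

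Choose $x_1$ such that, on $[x_1,\infty)$, the polynomial $c$ has no zero and (6.3) holds for all $j<\rho$. Reduction modulo $Q(z)-x$ gives
$$z^n=\sum_{j<\rho}P_{n,j}(x)\,z^j .$$
The polynomials $P_{n,j}$ are entries of the $n$-th power of the companion matrix of $Q(\cdot)-x$. Hence $|P_{n,j}|\le C^n$ on $[0,x_1]$. The function $\sum_jP_{n,j}g_j$ lies in $\mathcal A$ and equals $c\zeta^n$ on $[x_1,\infty)$. Integrating it against $\nu$ gives
$$\Big|\int_{[x_1,\infty)}c\,\zeta^n\,d\nu\Big|\le C^{n+1},\qquad n\in\mathbb N_0. \tag{6.4}$$

Let $\mu$ be the image of $c\,\nu|_{[x_1,\infty)}$ under the injective map $\zeta$. By Lemma 6.1, $|\mu|$ has an exponential moment, so the Fourier transform of $\mu$ is analytic in a strip. By (6.4), it extends to an entire function of exponential type. It is also bounded on $\mathbb R$. The Paley–Wiener–Schwartz theorem shows that $\mu$, and hence $\nu$, has compact support. Since $\nu$ annihilates all polynomials, $\nu=0$. ∎

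It remains to show that every exceptional model is an obstruction.

**Proposition 6.3.** *Let Assumption 2.1 hold, and let $a$ be exceptional. Then, for all sufficiently large $K$, the payoff $(K-X_T)^+$ is not in the $L^1$-closure of $\operatorname{Pol}(X)$.*

*Proof.* We construct paths that depend polynomially on a parameter $\lambda\ge0$, and whose likelihood ratios grow slowly in $\lambda$.

*Step 1: Normalization.* After an increasing affine change of $z$, we have $r(z)=\kappa^2(z^2+\delta)$ with $\kappa>0$ and $\delta\in\{-1,0,1\}$. If $\delta=-1$, replacing $Q(z)$ by $Q(1+2z^2)$ replaces $r$ by $\kappa^2(z^2+1)/4$. So we may assume $\delta\in\{0,1\}$. Fix $z_0\ge1$ such that $Q>0$, $Q'>0$ and (1.2) hold on $[z_0,\infty)$.

*Step 2: A polynomial family of paths.* Let $s:=T/2$ and $D:=\{X_s>Q(4z_0)\}$. This event has positive probability, since $X$ is nondegenerate on $(0,\infty)$. On $D$, define $\eta>4z_0$ by $Q(\eta)=X_s$.

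We work on a space $(\Omega',\mathbb P')$ that carries $(X_t)_{t\le s}$ and an independent planar Brownian motion $(B^1,B^2)$ started from zero at time $s$. For $t\in[s,T]$ and $\lambda\ge0$, put
$$U_t:=e^{\kappa B^1_t-\kappa^2(t-s)/2},\qquad \xi^\lambda_t:=U_t\Big(\eta+\kappa\delta\int_s^tU_v^{-1}dB^2_v+\lambda(t-s)^8\Big).$$
For $\lambda=0$ and $\delta=1$, this is the linear representation familiar from Bougerol's identity [1].

On $D$, let $\tau$ be the first time at which $\xi^0\le z_0$ or $U\ge2$, capped at $T$. Off $D$, let $\tau:=s$. Before $\tau$,
$$d\xi^\lambda_t=\kappa\big(\xi^\lambda_t\,dB_t^1+\delta\,dB^2_t\big)+8\lambda(t-s)^7U_t\,dt=\sqrt{r(\xi^\lambda_t)}\,d\tilde B^\lambda_t+8\lambda(t-s)^7U_t\,dt .$$
Here $\tilde B^\lambda$ is a Brownian motion, which we continue after $\tau$ with the increments of $B^1$.

Define $Y^\lambda$ to be $X$ on $[0,s]$ and $Q(\xi^\lambda)$ on $(s,\tau]$. After $\tau$, let it solve (2.1) driven by $\tilde B^\lambda$. By Itô's formula and (1.2), on $[s,T]$,
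$$dY^\lambda_t=b(Y^\lambda_t)\,dt+\sigma(Y_t^\lambda)\big(d\tilde B^\lambda_t+h^\lambda_t\,dt\big),$$
where
$$h^\lambda_t:=\mathbf 1_{\{t<\tau\}}\bigg(\frac{8\lambda(t-s)^7U_t}{\sqrt{r(\xi_t^\lambda)}}+\frac{\frac12Q''r-b\circ Q}{Q'\sqrt r}(\xi^\lambda_t)\bigg).$$
The second fraction is bounded on $[z_0,\infty)$. Before $\tau$, we have $\xi_t^\lambda\ge1+\lambda(t-s)^8U_t$ and $U_t\le2$. Therefore
$$\int_s^T(h_t^\lambda)^2dt\le C+C\int_0^\infty\Big(\frac{2\lambda v^7}{1+2\lambda v^8}\Big)^2dv\le C(1+\lambda^{1/8}).$$

Let $L^\lambda:=\exp\big(-\int_s^T h^\lambda d\tilde B^\lambda-\frac12\int_s^T(h^\lambda)^2dt\big)$. By Girsanov's theorem and uniqueness for (2.1), $Y^\lambda$ has the law of $X$ under $L^\lambda\cdot\mathbb P'$. The last display also gives
$$\mathbb E'[1/L^\lambda]\le\exp\big(C(1+\lambda^{1/8})\big). \tag{6.5}$$

*Step 3: An interpolation formula.* Every polynomial $P$ satisfies the classical identity
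$$P(0)=\sum_{k\ge1}w_kP(k^4),\qquad w_k:=\frac{4\pi(-1)^{k-1}k}{\sinh\pi k}. \tag{6.6}$$
Indeed, the function $\pi^2zP(z^4)/(\sin\pi z\,\sinh\pi z)$ has residue $P(0)$ at $0$, and residue $-w_kP(k^4)/4$ at each of $\pm k$ and $\pm\mathbf ik$. Its integrals over the squares with vertices $(n+\frac12)(\pm1\pm\mathbf i)$ tend to zero.

*Step 4: A separating functional.* The event
$$A_0:=D\cap\Big\{\tfrac12<U_t<2\ \text{ and }\ \kappa\Big|\int_s^tU_v^{-1}dB_v^2\Big|<z_0\ \text{ for all }t\in[s,T]\Big\}$$
has positive probability, and $\tau=T$ on it. Let $K$ be any number so large that $A_0\cap\{Y_T^0<K\}$ has positive probability. Choose $\lambda_1>0$ with $Q(z_0+\lambda_1(T-s)^8/2)\ge K$, and put $\lambda_k:=\lambda_1k^4$ for $k\in\mathbb N_0$. Then $Y_T^{\lambda_k}\ge K$ on $A_0$ for all $k\ge1$.

By (6.5), $S:=\sum_{k\ge0}e^{-k}/L^{\lambda_k}$ is integrable. So $A:=A_0\cap\{Y^0_T<K\}\cap\{S\le N\}$ has positive probability for some $N$. For every measurable path functional $F$,
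$$\mathbb E'\big[\mathbf 1_A|F(Y^{\lambda_k})|\big]\le Ne^k\,\mathbb E'\big[L^{\lambda_k}|F(Y^{\lambda_k})|\big]=Ne^k\,\mathbb E|F(X)| .$$
Since $\sum_k|w_k|e^k<\infty$, the formula
$$\ell(F(X)):=\mathbb E'\Big[\mathbf 1_A\Big(F(Y^0)-\sum_{k\ge1}w_kF(Y^{\lambda_k})\Big)\Big]$$
defines a continuous linear functional on $L^1$.

If $F$ is a polynomial in finitely many values of the path, then $\lambda\mapsto F(Y^\lambda)$ is a polynomial on $A$. By (6.6), $\ell$ therefore vanishes on $\operatorname{Pol}(X)$. On the other hand,
$$\ell\big((K-X_T)^+\big)=\mathbb E'\big[\mathbf 1_A(K-Y^0_T)\big]>0 .\qquad∎$$

*Proof of Theorem 4.2.* Proposition 6.2 and Lemma 3.4(i) show that (iii) implies (i), and (i) trivially implies (ii). Proposition 6.3, Lemma 3.1 and put–call parity give the final assertion. That assertion shows that (ii) implies (iii). ∎

### 6.3. Proof of Theorem 4.1

A vanishing Wronskian of smooth functions does not in general imply a global linear relation. For the monomials in $x$ and $a$, it does.

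**Lemma 6.4.** *Let $a$ be smooth on an open interval $I$. Suppose that the Wronskian of the functions $x^ia^j$, $i+j\le n$, vanishes on $I$. Then $P(x,a(x))=0$ on $I$ for some irreducible polynomial $P$.*

*Proof.* For a polynomial $P$ in two variables, write $\tilde P(x):=P(x,a(x))$. Let $\mathcal I_x$ be the ideal of all $P$ such that $\tilde P$ vanishes to infinite order at $x$.

Every subinterval of $I$ contains an interval on which the monomials are linearly dependent. To see this, take the shortest initial subfamily whose Wronskian vanishes on the subinterval. Then restrict to an interval on which the preceding Wronskian has no zero, and use the theory of linear differential equations. Hence, for a dense set of $x$, the ideal $\mathcal I_x$ contains a nonzero polynomial of degree at most $n$. By compactness of the unit sphere of such polynomials, this holds for every $x\in I$.

The ideal $\mathcal I_x$ is prime, since it is the kernel of a homomorphism into formal power series. It contains no nonzero polynomial in the first variable alone. By taking resultants, it therefore contains no two coprime polynomials. Thus $\mathcal I_x=(P_x)$, where $P_x$ is irreducible and of degree at most $n$.

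Choose $x^*$ at which $n^*:=\deg P_{x^*}$ is maximal, and put
$$J_k(x):=\{P:\ \deg P\le n^*,\ \tilde P^{(j)}(x)=0\text{ for all }j\le k\}.$$
For some $k$, we have $J_k(x^*)=\mathbb RP_{x^*}$. For $x$ near $x^*$, semicontinuity of the rank gives $\dim J_k(x)\le1$, and so $J_k(x)=\mathbb RP_x=J_{k+1}(x)$. Since the rank is constant, this line is spanned by a unit vector $v(x)$ that depends smoothly on $x$, for a fixed Euclidean norm.

Differentiating the equations that define $J_k(x)$, and using $v(x)\in J_{k+1}(x)$, gives $v'(x)\in J_k(x)$. As $v'\perp v$, we get $v'=0$. Hence $\tilde P_{x^*}$ vanishes near $x^*$.

The set $\{x\in I:P_{x^*}\in\mathcal I_x\}$ is closed in $I$. At each of its points, $P_x$ is a scalar multiple of $P_{x^*}$, so the same argument shows that the set is open. It therefore equals $I$. ∎

*Proof of Theorem 4.1 for subcritical $a$.* Suppose that $\mathcal A$ is not total. Let $f_1,\dots,f_m$ be the functions $x^ia^j$ with $i+j\le n$, so that $m=(n+1)(n+2)/2$. They belong to $\mathcal A^\infty$ and satisfy $f_l^{(k)}=O(x^{2n-k})$. With $M:=m(m-1)/2$, Corollary 3.3(ii) gives
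$$w:=\operatorname{Wr}(f_1,\dots,f_m)^2a^M\in\mathcal A^\infty,\qquad w(x)=O\big(x^{4nm-2(1-\beta)M}\big).$$
The exponent equals $m(4n-(1-\beta)(m-1))$, which is negative for large $n$. For such $n$, Lemma 3.4(iii) shows that $w$ has bounded support. Since $a>0$ on $(0,\infty)$, the Wronskian vanishes for large $x$.

By Lemma 6.4, $a$ is algebraic for large $x$, so it has a Puiseux expansion. Proposition 6.2 shows that $a$ is exceptional. Then $a(x)/x^2$ has a positive limit, which contradicts $\beta<1$. Hence $\mathcal A$ is total, and Lemma 3.4(i) applies. ∎

*Proof of Theorem 4.1 for the CEV model.* Put $\gamma:=2-2\beta\in(0,1]$ and $\theta_j:=2\beta j$. Choose an integer $L\ge1/\gamma$ such that $\theta_1,\dots,\theta_L$ are distinct modulo $1$. If $\gamma$ is irrational, any $L\ge1/\gamma$ works. Otherwise, take the denominator of $\gamma$ in lowest terms. By Corollary 3.3(i), $\mathcal A$ contains $x^{\theta_j+n}$ for all $n\in\mathbb N_0$.

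Let $\nu$ be an annihilating measure, and put $F(s):=\int_{(0,\infty)}x^s\,d\nu$. This function is holomorphic for $\operatorname{Re}s>0$, continuous for $\operatorname{Re}s\ge0$, and zero at all points $\theta_j+n$. By Lemma 6.1,
$$|F(s)|\le C^{1+|s|}(1+|s|)^{\operatorname{Re}s/\gamma}.$$

The functions $\Gamma(\theta_j-s)$ have disjoint sets of simple poles, all of which are zeros of $F$. So
$$H(s):=F(s)\prod_{j=1}^L\Gamma(\theta_j-s)$$
is holomorphic on $\operatorname{Re}s\ge\frac12$. Outside discs of a fixed small radius around the poles, the reflection formula and Stirling's formula give
$$|\Gamma(\theta_j-s)|\le C^{1+|s|}(1+|s|)^{-\operatorname{Re}s}.$$
Since $L\ge1/\gamma$, we get $|H(s)|\le C^{1+|s|}$ outside these discs. The maximum principle extends the bound to the discs.

On the line $\operatorname{Re}s=\frac12$, the function $F$ is bounded and the Gamma factors decay exponentially. Carlson's theorem [19, §5.8] states that a holomorphic function of exponential type on a closed half-plane, which decays exponentially along the boundary line, is zero. Hence $F=0$. On the imaginary axis, $F$ is the Fourier transform of the image of $\nu|_{(0,\infty)}$ under the logarithm, so $\nu$ vanishes on $(0,\infty)$. Finally, $\nu(\{0\})=\int1\,d\nu=0$. Thus $\mathcal A$ is total, and Lemma 3.4(i) applies. ∎

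### 6.4. Proof of Theorem 4.3

Let $f_1,\dots,f_m$ be the monomials of degree at most $n$ in $x_1,\dots,x_d$ and $a_{kl}$, so that $m\ge n^{d+1}/(d+1)!$. They belong to $\mathcal A^\infty$, are linearly independent, and satisfy $\partial^\alpha f_i=O(\|x\|^{2n-|\alpha|})$.

The function $F(y_1,\dots,y_m):=\det(f_i(y_j))$ on $(\mathbb R^d)^m$ is real analytic and not identically zero. Let $M$ be the least of its orders of vanishing at points of the diagonal. By (6.1), $M$ is the sum of the lengths of $m$ distinct multi-indices. For $j\in\mathbb N$, at most $j^d$ multi-indices have length less than $j$. Hence
$$M\ge\frac m2\big\lfloor(m/2)^{1/d}\big\rfloor,\qquad\text{so that}\qquad\frac M{nm}\to\infty\quad\text{as }n\to\infty.$$

Proposition 3.2, applied to $F^2$, shows that
$$w(x):=\mathbb E\big[F_M(x;\sigma(x)\bar B_1,\dots,\sigma(x)\bar B_m)^2\big]$$
belongs to $\mathcal A$. By (6.1), the coefficients of $F_M(x;\cdot)$ are $O(\|x\|^{2nm-M})$. Since $\sigma(x)=O(\|x\|^\beta)$, we get $w(x)=O(\|x\|^{4nm-2(1-\beta)M})$. Fix $n$ so large that this exponent is negative. By Lemma 3.4(ii), every annihilating measure is concentrated on $\{w=0\}$.

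Since $\sigma(x)$ is invertible, $w(x)=0$ holds only if all coefficients of $F_M(x;\cdot)$ vanish. By the choice of $M$, one of these coefficients is a nonzero real analytic function of $x$. Thus $\{w=0\}$ is a Lebesgue null set.

By the Bouleau–Hirsch theorem [15, Theorem 2.3.1], a diffusion with Lipschitz coefficients and everywhere invertible $a$ has an absolutely continuous law at each $t>0$. So every annihilating measure is zero, and Lemma 3.4(i) applies. ∎

### 6.5. Proof of Theorem 4.5

(i) It suffices to approximate the gains of every $\theta\in\Theta^p(X)$ in $L^p$ by gains of polynomial strategies. By truncation, the monotone class theorem and the BDG inequality, these gains lie in the closed span of the variables
$$Y\,(X^i_t-X^i_s),\qquad s<t,\quad Y\text{ bounded and }\sigma(X_v:v\le s)\text{-measurable}.$$
This is the argument of [14, Lemma 7.1], which uses only polynomial moments.

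Apply the relevant density theorem with horizon $s$ and exponent $2p$; for $s=0$, the variable $Y$ is constant. By Lemma 3.1 and polarization, $Y$ is an $L^{2p}$-limit of linear combinations of variables $W(g)_s^n$, where $g$ is a step function that vanishes on $(s,T]$. For such $g$,
$$W(g)^n_s\,(X^i_t-X^i_s)=\int_0^TW(g)_v^n\,\mathbf 1_{(s,t]}(v)\,dX^i_v .$$
Hölder's inequality now gives (4.1).

Shallow networks with a continuous non-polynomial activation function are dense in $C([0,T])$ by [13]. Every step function is therefore a bounded almost-everywhere limit of such networks. Along these approximations the gains converge in $L^p$, by the BDG inequality and dominated convergence.

(ii) Every local martingale law that is absolutely continuous with respect to the law of $X$ solves (2.1). By uniqueness, the law of $X$ is extremal, so $X$ has the predictable representation property [17, Section V.4]. The bounded payoff $G$ is thus replicable, and the BDG inequality shows that the replicating strategy lies in $\Theta^p(X)$. Hence the infimum in (4.1) is zero.

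By Lemma 3.1, the terminal wealth of every polynomial strategy lies in $\mathcal H$. By Proposition 6.3, $G$ has positive $L^1$-distance from $\mathcal H$, and hence positive $L^p$-distance. ∎

## References

[1] L. Alili, D. Dufresne, M. Yor. Sur l'identité de Bougerol pour les fonctionnelles exponentielles du mouvement brownien avec drift. In *Exponential Functionals and Principal Values Related to Brownian Motion*, 1997.

[2] C. Bayer, L. Pelizzari, J. Schoenmakers. Primal and dual optimal stopping with signatures. *Finance Stoch.*, 2025.

[3] E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59, 1989.

[4] M. Ceylan, D. J. Prömel. Global universal approximation with Brownian signatures. arXiv:2512.16396.

[5] I. Chevyrev, E. Ferrucci, D. Lee, T. Lyons, H. Oberhauser, N. Tapia. Orthogonal polynomials on path-space. arXiv:2602.18808.

[6] D. Filipović, M. Larsson. Polynomial diffusions and applications in finance. *Finance Stoch.* 20, 2016.

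[7] W. H. J. Fuchs. On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.* 42, 1946.

[8] X. Guo, B. Wang, R. Zhang. Tradable Itô signatures: a model-free, interpretable framework for dynamic hedging. arXiv:2608.18120.

[9] C. C. Heyde. On a property of the lognormal distribution. *J. Roy. Statist. Soc. Ser. B* 25, 1963.

[10] P. Hörfelt. The moment problem for some Wiener functionals: corrections to previous proofs (with an appendix by H. L. Pedersen). *J. Appl. Probab.* 42, 2005.

[11] J. Jacod, P. Protter. *Discretization of Processes*. Springer, 2012.

[12] F. Jamshidian. Chaotic expansion of powers and martingale representation. Preprint, 2005.

[13] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[14] A. Neufeld, P. Schmocker. Chaotic hedging with iterated integrals and neural networks. arXiv:2209.10166.

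[15] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[16] M. Putinar, C. Scheiderer. Multivariate moment problems: geometry and indeterminateness. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* 5, 2006.

[17] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[18] H. Stichtenoth. *Algebraic Function Fields and Codes*, 2nd ed. Springer, 2009.

[19] E. C. Titchmarsh. *The Theory of Functions*, 2nd ed. Oxford University Press, 1939.
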